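\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\sgn}{sgn}

\title{The Complexity of Checking Partial Sign Regularity\\ with Small Integer Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Carter and Johnson showed that checking a partial matrix for strict or weak sign regularity is co-NP-complete. We determine when this hardness survives for small integer entries. Checking partial total nonnegativity is co-NP-complete for entries in $\{0,1,2,3\}$, but takes polynomial time for entries in $\{0,1,2\}$. Partial total positivity of an $n$-by-$n$ partial matrix with integer entries bounded by $H$ can be checked in time $H^{O(\log\log H)}n^{O(1)}$. For an efficiently computable signature $(e_i)$, and assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the weak problem is co-NP-complete for polynomially bounded integer entries exactly when $e_{i-1}e_{i+1}$ is eventually constant, and the strict problem never is. The proofs give unconditional lower bounds on the entries of sign regular integer matrices.
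\end{abstract}

\section{Background}

A \textit{signature} is a sequence $(e_i)_{i\ge1}$ of signs $\pm1$. A matrix is \textit{strictly sign regular} (SSR) with this signature if each minor of order $k$ has sign $e_k$, and \textit{weakly sign regular} (WSR) if minors may also vanish. The signature $(1,1,\dots)$ gives the \textit{totally positive} (TP) and \textit{totally nonnegative} (TN) matrices. We write $A[I,J]$ for the submatrix on rows $I$ and columns $J$, and call it \textit{contiguous} if $I$ and $J$ are intervals. The empty minor is $1$, and $e_0=1$.

In a \textit{partial matrix}, some entries are left unspecified. The problems \textsc{partial $(e_i)$-SSR} and \textsc{partial $(e_i)$-WSR} ask whether every fully specified minor has a permitted sign, which is the first requirement for a sign regular completion to exist. We assume throughout that $e_k$ is computable in time polynomial in $k$. Carter and Johnson \cite{CJ} proved that both problems are co-NP-complete, whatever the signature.

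Their reduction takes its entries from an SSR matrix and does not address how large those entries are. We ask whether it can be improved to use small integers. Say that a matrix or partial matrix has \textit{height} at most $H$ if its specified entries are integers of absolute value at most $H$. In running times, $n\ge2$ bounds the number of rows and of columns. As in \cite{GJ}, a problem is \textit{strongly} co-NP-complete if it remains co-NP-complete at height polynomial in $n$.

The answer depends on the signature. We say that $(e_i)$ has a \textit{turn} at $r\ge1$ if
\[ e_{r-1}e_re_{r+1}e_{r+2}=-1. \]
Negating a matrix multiplies $e_k$ by $(-1)^k$, and reversing the order of its columns multiplies $e_k$ by $(-1)^{k(k-1)/2}$. Neither operation changes the turns. Exactly four signatures have no turn, and these operations produce them from $(1,1,\dots)$. The signature $(-1,-1,\dots)$ of the totally nonpositive matrices has one turn.

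\begin{theorem}\label{main}
Fix a signature, and consider partial matrices of height at most $H$.
\begin{enumerate}
\item[(a)] If there is no turn, \textsc{partial $(e_i)$-WSR} is in P for $H=2$ and is co-NP-complete for $H=3$.
\item[(b)] If there is a last turn, at $r$, then \textsc{partial $(e_i)$-WSR} is in P for each fixed $H$ and is co-NP-complete for some $H=O(n^{2r})$.
\item[(c)] If there are infinitely many turns, then for every $\varepsilon>0$, \textsc{partial $(e_i)$-WSR} can be solved in time $n^{O(H^\varepsilon)}$.
\item[(d)] In all cases, \textsc{partial $(e_i)$-SSR} can be solved in time $H^{O(\log\log H)}n^{O(1)}$ for $H\ge3$.
\end{enumerate}
\end{theorem}

At polynomial height, (c) and (d) place their problems in $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$. This class is closed under complement and polynomial time reductions, so we obtain a classification.

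\begin{cor}
Suppose $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. On integer inputs, \textsc{partial $(e_i)$-WSR} is strongly co-NP-complete if and only if $(e_i)$ has finitely many turns, and \textsc{partial $(e_i)$-SSR} is never strongly co-NP-complete.
\end{cor}

The assumption follows from the Satisfiability Hypothesis of Stearns and Hunt \cite{SH}, which is consistent with the recent refutations of the Exponential Time Hypothesis \cite{MIT}.

In Section~\ref{large}, we show that strictness, or a late turn together with large rank, forces a conventional matrix to have large entries. Section~\ref{two} treats TN matrices of height two. Section~\ref{hard} contains the hardness results. It also shows that integrality matters: \textsc{partial TP} is co-NP-complete for fractions with polynomially bounded numerators and denominators. Section~\ref{algs} gives the algorithms and finishes the proof of Theorem~\ref{main}. All logarithms are natural.

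\section{Sign Regularity Forces Large Entries}
\label{large}

Carter and Johnson use Dodgson condensation to test for TP. We use it to estimate determinants. Let $T_k(i,j)$ be the absolute value of the contiguous minor of order $k$ with upper left position $(i,j)$, and let $T_0=1$. When the contiguous minors of orders $k-1$, $k$ and $k+1$ follow the signature, the Desnanot--Jacobi identity reads
\begin{equation}\label{dj}
e_{k-1}e_{k+1}\,T_{k+1}(i,j)\,T_{k-1}(i+1,j+1)=T_k(i,j)\,T_k(i+1,j+1)-T_k(i+1,j)\,T_k(i,j+1).
\end{equation}
In a large matrix of small height, the two terms on the right nearly cancel at most positions. Too much cancellation would produce a nonzero integer of absolute value less than $1$.

\begin{theorem}\label{height}
Let $A$ be $m$-by-$n$ of height at most $H$, and let $2\le r\le\min(m,n)$. Suppose that for each $k\le r$, every contiguous minor of order $k$ is nonzero and has sign $e_k$. Then
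\[ (m-r+1)(n-r+1)\le 4r\log(rH)\,H^{2/(r-1)}. \]
\end{theorem}
\begin{proof}
For $1\le k<r$, $1\le i\le m-k$ and $1\le j\le n-k$, put
\[ Q_k(i,j)=\frac{T_k(i+1,j)\,T_k(i,j+1)}{T_k(i,j)\,T_k(i+1,j+1)},\qquad
Y_k(i,j)=\frac{T_{k+1}(i,j)\,T_{k-1}(i+1,j+1)}{T_k(i,j)\,T_k(i+1,j+1)}, \]
and let $\mu_k=|\log Q_k|$. By \eqref{dj}, $1-Q_k=e_{k-1}e_{k+1}Y_k$. Hence
\[ Y_k\le\exp(\mu_k)-1\le\mu_k\exp(\mu_k), \]
and for fixed $k$ the numbers $\log Q_k(i,j)$ all have the same sign. Their sum telescopes. Since $1\le T_k\le(kH)^k$, we get
\begin{equation}\label{area}
\sum_{i,j}\mu_k(i,j)=\left|\log\frac{T_k(m-k+1,1)\,T_k(1,n-k+1)}{T_k(1,1)\,T_k(m-k+1,n-k+1)}\right|\le2r\log(rH).
\end{equation}

Telescoping in $k$ instead gives $T_p(i,j)=T_1(i,j)\,T_{p-1}(i+1,j+1)\prod_{k=1}^{p-1}Y_k(i,j)$. By induction,
\begin{equation}\label{product}
T_r(i,j)=\prod_{t=0}^{r-1}T_1(i+t,j+t)\ \prod_{k=1}^{r-1}\ \prod_{t=0}^{r-1-k}Y_k(i+t,j+t).
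\end{equation}
The double product has $q=r(r-1)/2$ factors, and there are $N=(m-r+1)(n-r+1)$ possible positions $(i,j)$. Set $z=2r\log(rH)/N$. By \eqref{area}, each $\mu_k(i+t,j+t)$ has average at most $z$ over these positions. So at some position the mean of the $q$ numbers $\mu_k(i+t,j+t)$ is at most $z$. There, \eqref{product} and the arithmetic-geometric mean inequality give
\[ 1\le T_r(i,j)\le H^r(z\exp z)^q. \]
Thus $z\exp z\ge H^{-2/(r-1)}$. If $z\le1/2$, this implies $2z\ge H^{-2/(r-1)}$, and if $z>1/2$ the same inequality is trivial. Substituting the value of $z$ finishes the proof.
\end{proof}

\begin{cor}\label{strict}
There is an absolute constant $c\ge1$ with the following property. If an $L$-by-$k$ SSR matrix with $L\ge k\ge2$ has height at most $H$, where $H\ge3$, then
\[ k\le c\log H\qquad\text{and}\qquad L\le cH^{6/k}\log H. \]
\end{cor}
\begin{proof}
Take $r=\lfloor k/2\rfloor+1$. Then $L-r+1\ge L/2$, $k-r+1\ge k/2$, and $k/3\le r-1<k$. Theorem~\ref{height} gives $L\le16\log(kH)H^{6/k}$. If $k\ge6\log H$, this yields $k\le48(\log k+\log H)$. So $k=O(\log H)$ in every case, and then $\log(kH)=O(\log H)$.
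\end{proof}

In particular, square SSR integer matrices have exponentially large entries. This cannot be improved beyond the base, since the $k$-by-$k$ symmetric Pascal matrix is TP of height less than $4^k$.

The identity matrix shows that no such bound holds for TN. The next theorem says that a turn rules out this kind of example, by keeping vanishing minors near the border. Zero entries of nonsingular WSR matrices were studied in \cite{Pena,HLZ}, and we claim no novelty for the case $r=1$. For vanishing minors of TN matrices, see \cite{Pinkus}.

\begin{theorem}\label{turn}
Let $A$ be a real nonsingular WSR matrix whose signature has a turn at $r$. Then every contiguous minor of order at most $r$ that avoids the first $r$ rows and the last $r$ rows is nonzero.
\end{theorem}
\begin{proof}
Suppose $A[I,J]$ is a counterexample of least order $k$. Let $j=\max J$, $J_0=J\setminus\{j\}$ and $I_0=I\setminus\{\max I\}$. By minimality, $A[I_0,J_0]$ is nonsingular. We can therefore subtract a combination of the columns $J_0$ from column $j$ to obtain a vector $y$ that vanishes on $I$. As $A$ is nonsingular, $y\ne0$.

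Let $A[R,S]$ be any nonsingular submatrix, of order $p$, such that $y$ vanishes on $R$, $J_0\subseteq S$ and $j\notin S$. Let $y_i\ne0$. Replacing column $j$ by $y$ and expanding along it gives
\[ \det A[R\cup\{i\},S\cup\{j\}]=(-1)^{\alpha+\beta}y_i\det A[R,S], \]
where $\alpha$ counts the elements of $R$ greater than $i$, and $\beta$ counts the elements of $S$ greater than $j$. Both minors are nonzero, so
\begin{equation}\label{sign}
e_pe_{p+1}=(-1)^{\alpha+\beta}\sgn y_i.
\end{equation}

\textbf{The vector $y$ vanishes on one side of $I$:} Suppose $y_iy_{i'}\ne0$ with $i<\min I$ and $i'>\max I$. Applying \eqref{sign} to $A[I_0,J_0]$, once with $i$ and once with $i'$, gives $\sgn(y_iy_{i'})=(-1)^{k-1}$. The rows $I$ of $A$ are independent, so $A[I,J_0\cup\{l\}]$ is nonsingular for some column $l$, necessarily different from $j$. Applying \eqref{sign} to this submatrix gives $\sgn(y_iy_{i'})=(-1)^k$, a contradiction.

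\textbf{There is no turn at $r$:} By the previous step, $y$ vanishes on an initial or final interval $Z$ of rows containing $I$. The position of $I$ ensures $|Z|\ge r+1$. Fix $i$ with $y_i\ne0$. Then either $\alpha=0$ for all $R\subseteq Z$, or $\alpha=|R|$ for all $R\subseteq Z$.

The rows $Z$ are independent, so we can extend $J_0$ by columns $l_k,\dots,l_{r+1}$ to a set of $r+1$ columns that are independent on $Z$. None of them is $j$, because $y$ vanishes on $Z$. For each subset $S$ of these columns there is $R\subseteq Z$ with $A[R,S]$ nonsingular.

Taking $S=J_0\cup\{l_t\}$ in \eqref{sign} shows that $\beta\in\{0,1\}$ does not depend on $t$. Thus all the $l_t$ lie on the same side of $j$. Now take $S=J_0\cup\{l_k,\dots,l_p\}$ for $k-1\le p\le r+1$. Either $\beta=0$ for all these $p$, or $\beta=p-k+1$ for all of them. In every case $\alpha+\beta$ has the same parity at $p=r-1$ as at $p=r+1$. By \eqref{sign}, $e_{r-1}e_r=e_{r+1}e_{r+2}$, contrary to hypothesis.
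\end{proof}

\begin{cor}\label{rank}
A WSR matrix of height at most $H\ge1$ whose signature has a turn at $r$ has rank at most
\[ \rho_r(H)=\begin{cases}H^2+2&\text{if }r=1,\\ 3r+2\sqrt{r\log(rH)}\,H^{1/(r-1)}&\text{if }r\ge2.\end{cases} \]
\end{cor}
\begin{proof}
Let $A$ be a nonsingular submatrix, of order $n$. Suppose $r\ge2$ and $n\ge3r$. By Theorem~\ref{turn}, we may apply Theorem~\ref{height} to the middle $n-2r$ rows. This gives $(n-3r+1)^2\le4r\log(rH)H^{2/(r-1)}$.

If $r=1$, the middle $n-2$ rows have no zero entry. For two of these rows $i$ and $i'$, the ratio $a_{i'j}/a_{ij}$ is monotone in $j$, by the signs of the minors of order two. It is not constant, since $A$ is nonsingular. Hence the $n-2$ positive fractions $a_{in}/a_{i1}$ are distinct, and there are at most $H^2$ possible values.
\end{proof}

\section{Minors of Order Six Decide TN at Height Two}
\label{two}

An \textit{obstruction} of order $k$ for $(e_i)$ is a nonsingular $k$-by-$k$ WSR matrix with signature $(e_1,\dots,e_{k-1},-e_k)$. A matrix fails to be WSR with signature $(e_i)$ exactly when it contains an obstruction, as one sees by taking a smallest minor of the wrong sign.

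Brualdi and Kirkland \cite{BK} characterized the TN matrices with entries in $\{0,1\}$ by forbidden submatrices of orders two and three. We show that the obstructions still have bounded order when the entry $2$ is allowed. We use two standard facts \cite{FJ,GK}.

\begin{fact}\label{fischer}
If $A$ is square and TN, then $\det A\le\det A[S,S]\det A[S^c,S^c]$ for every index set $S$. In particular, a nonsingular TN matrix has positive principal minors.
\end{fact}

\begin{fact}\label{tri}
A tridiagonal matrix with nonnegative entries has nonnegative minors of order at most $p$ if its contiguous principal minors of order at most $p$ are nonnegative.
\end{fact}

\begin{theorem}\label{six}
A matrix with entries in $\{0,1,2\}$ is TN if and only if its minors of order at most six are nonnegative.
\end{theorem}
\begin{proof}
Suppose $C$ is an obstruction for TN of order $k\ge7$ with entries in $\{0,1,2\}$. Its transpose and its reflection in the antidiagonal are also obstructions.

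\textbf{Some positive minors:} Let $b_{ij}\ge0$ be the minor of $C$ that omits row $i$ and column $j$. The matrix $B=(b_{ij})$ is nonsingular. By Jacobi's identity, each minor of $B$ of order two is $\det C$ times a proper minor of $C$, and so is nonpositive. If $b_{1k}=0$, choose $j<k$ and $i>1$ with $b_{1j},b_{ik}>0$. Then $b_{1j}b_{ik}-b_{1k}b_{ij}>0$, which is impossible. So $b_{1k}>0$, and likewise $b_{k1}>0$.

By Fact~\ref{fischer}, the upper right and lower left submatrices of $C$ of order $k-1$ have positive principal minors. In particular, all $c_{i,i+1}$ and $c_{i+1,i}$ are positive, and
\begin{equation}\label{shift}
c_{i,i+1}c_{i+1,i+2}>c_{i,i+2}c_{i+1,i+1},\qquad c_{i+1,i}c_{i+2,i+1}>c_{i+2,i}c_{i+1,i+1}.
\end{equation}
For $p\le k-2$, identity \eqref{dj} now gives $T_p(i,i)T_p(i+1,i+1)\ge T_p(i+1,i)T_p(i,i+1)>0$. Hence the contiguous principal minors of order at most five are positive. Those of order two imply:
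\begin{equation}\label{pair}
\text{if }c_{i,i+1}=2,\text{ then }c_{ii}=c_{i+1,i+1}=2\text{ and }c_{i+1,i}=1.
\end{equation}

\textbf{The matrix is tridiagonal:} Suppose $c_{i,i+2}\ne0$. By \eqref{shift}, one of $c_{i,i+1}$ and $c_{i+1,i+2}$ is $2$, so $c_{i+1,i+1}=2$ by \eqref{pair}. Then \eqref{shift} forces both of them to be $2$. Using \eqref{shift} and \eqref{pair} once more, the principal submatrix on $i,i+1,i+2$ must be
\[ F=\begin{bmatrix}2&2&1\\1&2&2\\0&1&2\end{bmatrix}. \]
Similarly, a nonzero entry on the second subdiagonal lies in a copy of $F^T$.

After a reflection we may assume $i+3\le k$. Since $c_{i+2,i+1}=1$, the principal submatrix on $i+1,i+2,i+3$ is not $F^T$, so $c_{i+3,i+1}=0$. The minor on rows $i+1,i+3$ and columns $i,i+1$ then gives $c_{i+3,i}=0$. The principal minor on $i,\dots,i+3$ thus has the form
\[ \det\begin{bmatrix}2&2&1&w\\1&2&2&z\\0&1&2&u\\0&0&x&y\end{bmatrix}=y-x(2u-2z+w), \]
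with $x,u\ge1$ and $y\le2$. Either $z=0$, or $z$ lies in another copy of $F$ and $(z,u)=(1,2)$. In both cases $u-z\ge1$, so this minor is nonpositive, a contradiction.

Therefore $c_{i,i+2}=0$ for all $i$. For $j>i+2$, the minor on rows $i,i+2$ and columns $i+2,j$ gives $c_{ij}=0$. The same applies to $C^T$.

\textbf{The tridiagonal case:} What remains is a calculation familiar from the classification of Coxeter diagrams. Put $q_i=c_{i,i+1}c_{i+1,i}/(c_{ii}c_{i+1,i+1})$. This is a power of two in $[1/4,1)$, so it is $1/4$ or $1/2$. Scale the rows to make the diagonal entries $1$. The ratios of successive contiguous principal minors starting at index $s$ then satisfy $g_s=1$ and $g_{t+1}=1-q_t/g_t$.

Suppose $q_i=1/2$ for some $2\le i\le k-2$. After a reflection, $i\le k/2$, so $i+3\le k$. Starting at $s=i-1$, we find
\[ g_i\le3/4,\qquad g_{i+1}\le1/3,\qquad g_{i+2}\le1/4,\qquad g_{i+3}\le0. \]
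This contradicts the positivity of the contiguous principal minors of order at most five. Hence $q_2=\dots=q_{k-2}=1/4$. Starting at $s=1$ now gives $g_2,\dots,g_{k-1}\ge1/2$ and $g_k\ge0$. So $\det C\ge0$, the final contradiction.
\end{proof}

Six cannot be lowered. Take the tridiagonal matrix of order six with $2$ on the diagonal and $1$ beside it, and change the $(2,3)$ entry to $2$. Its leading principal minors are $2,3,2,1,0,-1$, and its other contiguous principal minors are positive. By Fact~\ref{tri}, it is an obstruction.

\section{Hardness with Small Entries}
\label{hard}

The reduction in \cite{CJ} starts from \textsc{balanced biclique}, which asks whether a bipartite graph contains $K_{k,k}$. It takes a matrix whose minors of order less than $k$ have strictly the right sign and whose minors of order $k$ have strictly the wrong sign, and it specifies the entries corresponding to edges. Theorem~\ref{height} shows that such a matrix needs large integer entries. For the weak problem we can instead repeat the rows and columns of a single obstruction, and reduce from the NP-complete \textsc{clique} problem \cite{GJ}.

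\begin{lemma}\label{clique}
Given an obstruction $C$ of order $k$ for $(e_i)$ and a graph $\Gamma$ on $N$ vertices, one can construct in polynomial time a $kN$-by-$kN$ partial matrix, with specified entries taken from $C$, that fails to be partial $(e_i)$-WSR exactly when $\Gamma$ has a clique of size $k$.
\end{lemma}
\begin{proof}
Index the rows and columns, in lexicographic order, by pairs $(a,v)$ with $1\le a\le k$ and $v$ a vertex. Put $c_{ab}$ in row $(a,v)$ and column $(b,w)$ if $a=b$ and $v=w$, or if $a\ne b$ and $v$ is adjacent to $w$. Leave the other entries unspecified.

In a specified square submatrix, two rows with the same first coordinate are equal, and so are two such columns. Every nonsingular specified submatrix is therefore a submatrix of $C$. Its determinant has the wrong sign exactly when it is all of $C$, that is, when it uses one row $(a,v_a)$ and one column $(a,w_a)$ for each $a$. Such a submatrix is specified exactly when $v_a=w_a$ for all $a$ and the $v_a$ are pairwise adjacent.
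\end{proof}

\begin{theorem}\label{three}
\textsc{Partial TN} is co-NP-complete for entries in $\{0,1,2,3\}$.
\end{theorem}
\begin{proof}
Here and below, a minor of forbidden sign witnesses a negative answer, so only hardness needs proof. For $k\ge2$, let $C_k$ be the $k$-by-$k$ tridiagonal matrix
\[ C_k=\begin{bmatrix}1&1&&&\\2&3&1&&\\&\ddots&\ddots&\ddots&\\&&2&3&1\\&&&2&1\end{bmatrix}. \]
The recurrence $D_p=3D_{p-1}-2D_{p-2}$ shows that its proper leading and trailing principal minors equal $1$, and that its interior contiguous principal minors of order $p$ equal $2^{p+1}-1$. Also $\det C_k=1-2=-1$. By Fact~\ref{tri}, $C_k$ is an obstruction for TN, and Lemma~\ref{clique} applies.
\end{proof}

To reach other signatures, it is convenient to record a signature by the signs $\theta_p=e_{p-1}e_p$. There is a turn at $r$ exactly when $\theta_r\ne\theta_{r+2}$. We show that a sign can be added at the front of the sequence $(\theta_p)$ at a polynomial cost in height.

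For a square matrix $G$, let $G'$ be $G$ without its first row and column. Call a matrix \textit{$K$-tame} if $|\det G|\le K|\det G'|$ for each of its nonempty square submatrices $G$. In particular, its entries have absolute value at most $K$.

\begin{lemma}\label{lift}
Let $B$ be a nonsingular $k$-by-$k$ WSR integer matrix with signs $(\theta_1,\dots,\theta_k)$ that is $K$-tame for a positive integer $K$. Let $\sigma=\pm1$ and $w=2\sigma k^2K$, and define
\[ a_{ij}=w+\sum_{1\le s\le i}\ \sum_{1\le t\le j}b_{st}\qquad(0\le i,j\le k). \]
Then $A$ is nonsingular, $3k^2K$-tame, and WSR with signs $(\sigma,\theta_1,\dots,\theta_k)$. If $B$ is SSR, so is $A$.
\end{lemma}
\begin{proof}
Let $(f_p)$ be the signature of $B$. Let $X$ be the submatrix of $A$ on rows $i_1<\dots<i_p$ and columns $j_1<\dots<j_p$, and put $i_0=j_0=0$. Define a $p$-by-$p$ matrix $G$ by letting $g_{ab}$ be the sum of the $b_{st}$ with $i_{a-1}<s\le i_a$ and $j_{b-1}<t\le j_b$. Taking differences of consecutive rows and then of consecutive columns turns $X$ into $G$ with $w$ added to its $(1,1)$ entry. Hence
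\[ \det X=w\det G'+\det G. \]

By multilinearity, $\det G$ is the sum of the minors of $B$ that take one row from each of the $p$ row intervals and one column from each of the $p$ column intervals. The same sum with the first intervals omitted gives $\det G'$. Deleting the first row and column sends at most $k^2$ terms of the first sum to each term of the second. The nonzero terms of the second sum all have sign $f_{p-1}$, so tameness gives
\begin{equation}\label{tame}
|\det G|\le k^2K|\det G'|.
\end{equation}
It follows that
\begin{equation}\label{approx}
\det X=\lambda w\det G'\quad\text{for some }\lambda\in[1/2,3/2].
\end{equation}

Thus the nonzero minors of $A$ of order $p$ have sign $\sigma f_{p-1}$, which is the claimed signature. When $X=A$ we have $G'=B$, so $A$ is nonsingular. Every interval after the first is nonempty, so if $B$ is SSR then $\det G'$ never vanishes, and $A$ is SSR.

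It remains to check tameness. For $p=1$, \eqref{approx} gives $|\det X|\le3k^2K$. For $p\ge2$, applying \eqref{approx} to $X'$ gives $|\det X'|\ge|w\det G''|/2$. The argument for \eqref{tame} also gives $|\det G'|\le k^2K|\det G''|$. Together with \eqref{approx}, these yield $|\det X|\le3k^2K|\det X'|$.
\end{proof}

\begin{theorem}\label{finite}
If $(e_i)$ has its last turn at $r$, then \textsc{partial $(e_i)$-WSR} is co-NP-complete at height $3(3n^2)^r$.
\end{theorem}
\begin{proof}
We have $\theta_p=\theta_{p+2}$ for $p>r$. Negating a matrix changes every $\theta_p$, and reversing its columns changes those with $p$ even. So we may assume $\theta_p=1$ for all $p>r$.

Let $k\ge r+2$. The matrix $C_{k-r}$ has signs $(1,\dots,1,-1)$. It is $3$-tame: its proper square submatrices are TN and so obey Fact~\ref{fischer}, while $|\det C_{k-r}|=\det C_{k-r}'=1$. Apply Lemma~\ref{lift} with $\sigma=\theta_r,\theta_{r-1},\dots,\theta_1$ in succession. The result is an obstruction for $(e_i)$ of order $k$ and height at most $3(3k^2)^r$. Lemma~\ref{clique} completes the reduction.
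\end{proof}

The exponent $2r$ has the right order of growth. An obstruction of order $k$ contains a nonsingular WSR matrix of order $k-1$, so for fixed $r\ge2$ its height is at least $k^{r-1-o(1)}$ by Corollary~\ref{rank}.

SSR matrices of every signature were known to Gantmacher and Krein \cite{GK}, and Choudhury and Yadav \cite{CY} give an explicit construction by bordering. Lemma~\ref{lift} gives one whose number of bits per entry is optimal up to a logarithmic factor, by Corollary~\ref{strict}.

\begin{cor}\label{ssr}
For every signature, an $N$-by-$N$ SSR matrix of height at most $(3N^2)^N$ can be constructed in time polynomial in $N$. For every $\varepsilon>0$, both \textsc{partial $(e_i)$-SSR} and \textsc{partial $(e_i)$-WSR} are co-NP-complete at height $2^{n^\varepsilon}$.
\end{cor}
\begin{proof}
Apply Lemma~\ref{lift} a total of $N-1$ times, starting from the $1$-by-$1$ matrix $(\theta_N)$. For the second claim, use such a matrix, with the sign $e_k$ reversed, in the reduction of \cite{CJ}. Then append polynomially many wholly unspecified rows and columns.
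\end{proof}

Fractions behave differently from integers, as Wojtczak \cite{Woj} showed for knapsack problems. Here the reason is that Cauchy matrices are TP.

\begin{theorem}
\textsc{Partial TP} is co-NP-complete for rational entries whose numerators and denominators are $O(n^5)$ in absolute value.
\end{theorem}
\begin{proof}
For positive increasing $x_i$ and $y_j$, the square Cauchy matrix $P=(1/(x_i+y_j))$ has positive determinant, and the entries of $P^{-1}$ sum to $s=\sum x_i+\sum y_j$ \cite[\S1.2.3]{Knuth}. Subtracting $1/t$ from every entry of $P$ therefore multiplies its determinant by $1-s/t$.

For $2\le k\le n$, consider the $n$-by-$n$ matrix with entries
\[ \frac1{2n^2+i+j}-\frac1{2kn^2}. \]
Here $x_i=n^2+i$, $y_j=n^2+j$ and $t=2kn^2$. A submatrix of order $p$ has $2pn^2<s<2(p+1)n^2$. Its determinant is thus positive for $p<k$ and negative for $p\ge k$, so this matrix can be used in the reduction of \cite{CJ}.
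\end{proof}

\section{Algorithms for Small Entries}
\label{algs}

At height two, Theorem~\ref{six} lets us check partial TN by computing the $O(n^{12})$ specified minors of order at most six. Together with Theorem~\ref{three}, negation and column reversal, this proves Theorem~\ref{main}(a).

One algorithm handles the remaining cases.
\begin{enumerate}
\item Let $\mathcal L_0$ contain only the empty submatrix, and set $k\gets1$.
\item Form all specified submatrices obtained by adding one row and one column to a member of $\mathcal L_{k-1}$. If any has a forbidden determinant, reject. Zero is forbidden in the strict problem.
\item Let $\mathcal L_k$ be the set of those that are nonsingular. If it is empty, accept. Otherwise increase $k$ by one and return to step 2.
\end{enumerate}

Whenever $\mathcal L_k$ is formed, it consists of all nonsingular specified submatrices of order $k$, and no specified minor of order at most $k$ is forbidden. This follows by induction. In the weak problem, a nonsingular matrix has a nonsingular submatrix of order one less, and singular matrices need no checking. In the strict problem, $\mathcal L_{k-1}$ contains every specified submatrix of order $k-1$. The same observations show that no forbidden minor remains when $\mathcal L_k$ is empty.

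So the algorithm is correct, and its running time is $\max_k|\mathcal L_k|$ times a polynomial in $n$ and $\log H$. Because it stops at the first violation, Section~\ref{large} bounds the lists even on inputs that are eventually rejected.

\begin{theorem}\label{weakalg}
If $(e_i)$ has a turn at $r$, then \textsc{partial $(e_i)$-WSR} at height at most $H$ can be solved in time $n^{2\rho_r(H)}(n+\log H)^{O(1)}$.
\end{theorem}
\begin{proof}
Each member of $\mathcal L_k$ is a nonsingular WSR matrix. By Corollary~\ref{rank}, $\mathcal L_k$ is empty for $k>\rho_r(H)$. Otherwise $|\mathcal L_k|\le n^{2k}$.
\end{proof}

For fixed $H$ this is polynomial time, which with Theorem~\ref{finite} proves Theorem~\ref{main}(b). If there are infinitely many turns, choose one with $r>1+1/\varepsilon$. Then $\rho_r(H)=O(H^\varepsilon)$, which proves (c). Part (d) is the following.

\begin{theorem}\label{strictalg}
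For $H\ge3$, \textsc{partial $(e_i)$-SSR} at height at most $H$ can be solved in time $H^{O(\log\log H)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Let $k\ge2$, and fix a member of $\mathcal L_k$. Take all rows of the input that are specified in each of its $k$ columns. On those columns they form an $L$-by-$k$ matrix with $L\ge k$. This matrix is SSR, since every specified minor of order at most $k$ has already passed the test. Corollary~\ref{strict} gives $k\le c\log H$ and $L\le cH^{6/k}\log H$.

The same bound holds for the columns that can be added, so
\[ |\mathcal L_{k+1}|\le(cH^{6/k}\log H)^2\,|\mathcal L_k|. \]
The lists $\mathcal L_0$, $\mathcal L_1$ and $\mathcal L_2$ have at most $n^4$ members. Every list therefore has size at most
\[ n^4\prod_{2\le k\le c\log H}(cH^{6/k}\log H)^2\le n^4(c\log H)^{2c\log H}H^{12\log(c\log H)}=n^4H^{O(\log\log H)}.\qedhere \]
\end{proof}

Carter and Johnson obtained polynomial time for \textsc{partial TP} with $O(\log n)$ unspecified entries and arbitrary data. Theorem~\ref{strictalg} gives polynomial time for any pattern of unspecified entries when the data are integers with $O(\log n/\log\log n)$ bits. We do not know whether the factor $\log\log H$ can be removed from the exponent.

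For the weak problem, the exponent of $n$ cannot be made independent of $H$ for any signature, unless $\mathrm{FPT}=\mathrm{W}[1]$. Indeed, Corollary~\ref{ssr} supplies an obstruction of order $k$ whose height is bounded in terms of $k$. By Lemma~\ref{clique}, an algorithm running in time $f(H)n^{O(1)}$, with $f$ computable, would then make the W[1]-complete problem \textsc{clique} \cite{DF} fixed-parameter tractable.

\end{document}
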